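# Tiling and Recomputation Suffice: IO-Optimal Schedules for Every Tensor Program

Claude

*Autonomous unpublished manuscript*

## Abstract

FlashAttention speeds up attention by tiling it and by recomputing intermediate values instead of storing them. We prove that these two techniques are essentially all that any feed-forward layer needs. Fix a tensor program, that is, a sequence of pointwise operations and reductions with affine indexing. Consider any execution of it in the red–blue pebble game, with arbitrary recomputation and summation order. We show that some tiled schedule matches its SRAM size and its number of HBM accesses up to constant factors. On a memory hierarchy of any fixed depth, one tiled schedule simultaneously matches its arithmetic, its traffic at every level and its memory footprints, up to polylogarithmic factors. On $P$ processors, tiling matches work and communication per processor up to constant factors. The schedules come from a finite list of templates that can be computed from the program, and their tile sizes are found by linear programming. This determines the IO complexity of every tensor program, and its tradeoff between arithmetic, traffic and memory, for all tensor sizes.

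## 1 Introduction

The speed of a deep learning layer is often set by the traffic between a GPU's small on-chip SRAM and its large high-bandwidth memory (HBM). FlashAttention [1] reduced this traffic for attention by tiling and recomputation. Dao et al. closed by asking for three things: a compiler that produces such kernels from high-level code, IO-aware versions of other layers, and an analysis for several GPUs. One mathematical question lies behind all three. *Are tiling and recomputation always enough?*

So far this has been answered one problem at a time. Saha and Ye [2] settled attention in the pebble game, and its backward passes needed separate analyses [3, 4]. General matching bounds are known for a single loop nest [5–8], where there is no intermediate tensor to store or recompute. For programs with several statements, there are tools that derive lower bounds [9, 10] and compilers that search a chosen space of schedules [11–13]. To our knowledge, no general theorem says that those bounds can be attained, or that those spaces contain a near-optimal execution. An execution could use irregular tiles, keep scattered parts of a tensor, and interleave many layers. On arbitrary graphs, optimal pebbling is PSPACE-complete [14].

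We prove that such irregular executions gain almost nothing on tensor programs. The class includes attention and its variants, MLP blocks, normalization, convolutions with fixed strides, and any fixed composition of these.

- **Optimal HBM accesses.** Every execution is matched, up to constant factors in SRAM size and HBM accesses, by a sequence of fused, tiled kernels (Theorem 2).
- **All resources at once.** One nested tiled schedule matches the arithmetic, traffic and footprints of any execution on a multi-level hierarchy, up to polylogarithmic factors (Theorem 3). This is our main result.
- **An optimal compiler.** Finitely many linear programs either find such a schedule for given budgets or certify that the budgets cannot be met (Corollary 4).
- **Several GPUs and masks.** The argument extends to distributed executions and to causal masks (Propositions 5 and 6).

The proofs convert an arbitrary execution into a tiled one. We follow a random chain of dependencies through the execution and read tile shapes off the entropy of its loop indices. The results concern how a given program is scheduled. They do not cover algebraic rewriting of the program.

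## 2 Background

Logarithms are base 2. Constants, including $C$ and those in $O(\cdot)$, depend only on the program and the number of memory levels.

### 2.1 Tensor Programs

A program has *sizes* $n_1,n_2,\dots$, which are arbitrary positive integers. Put $n=\max(4,n_1,n_2,\dots)$. A *box* is a product of ranges $\{0,\dots,n_i-1\}$, and the empty product is a point. A *tensor program* is a finite sequence of statements

$$A[x]=\bigoplus_{y\in J_A} f_A\big(x,y,B_1[\phi_1(x,y)],\dots,B_m[\phi_m(x,y)]\big).$$

Here $x$ is an integer vector, $J_A$ is a box, and each $B_i$ is an input or an earlier tensor. Each $\phi_i$ is an integer affine map whose linear part does not depend on the sizes. The function $f_A$ is arbitrary. The operation $\oplus$ is associative and commutative, and may vary with $A$. We call $A[x]$ an *entry* and $(x,y)$ a *term*. The task is to compute the last tensor on a box $I$.

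For example, attention is

$$\mathbf S[i,j]=\sum_{c<d}\mathbf Q[i,c]\,\mathbf K[j,c],\qquad \mathbf O[i,c]=\bigoplus_{j<N}\big(\mathbf S[i,j],1,\mathbf V[j,c]\big).$$

Here $\oplus$ merges triples (maximum, normalizer, weighted sum) as in online softmax [15], and we omit the final division. Several outputs, none of them an operand, can be treated one at a time at the cost of a constant factor. This covers backward passes of einsum-style layers.

### 2.2 Executions

We use the red–blue pebble game [16], with several levels [17] and partial sums [18]. There are $L\ge2$ levels. For $L=2$, level 1 is SRAM and level 2 is HBM.

A *word* holds an input entry, or a partial aggregate $(A,x,R)$ of the terms $(x,y)$ with $y\in R\subseteq J_A$. Input words and words with $R=J_A$ are *complete*. The inputs start in level $L$. An *execution* is a sequence of the following moves that leaves every output entry complete in level $L$.

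1. **Evaluate.** Create $(A,x,\{y\})$ in level 1 from complete words for its operands in level 1.
2. **Combine.** Create $(A,x,R\cup R')$ in level 1 from $(A,x,R)$ and $(A,x,R')$ in level 1, where $R\cap R'=\emptyset$.
3. **Transfer.** Copy a word to an adjacent level.
4. **Erase** a word.

**Costs.** $F$ is the number of evaluations. Our schedules make no more combinations than evaluations. $Q_\ell$ is the number of transfers between levels $\ell$ and $\ell+1$. $M_\ell$ is the peak number of words in levels $1,\dots,\ell$, not counting input and output words in level $L$. Index arithmetic is free.

## 3 Tiled Schedules: Algorithm, Analysis, and Extensions

### 3.1 One Algorithm With Tiling and Recomputation

Unfold the program into a tree. The root $\rho$ is the output, and each computed node has one child per operand. Thus a tensor used twice appears twice. Write $p(v)$ for the parent of $v$ and $J_v$ for its reduction box.

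**Buffers.** Give each node a *height* $h_v\in\{1,\dots,L\}$, the slowest level that its values reach. The root and the inputs have height $L$. The heights determine three kinds of buffer for entries of $v$.

| Buffer | Exists for | Level | Owner |
|---|---|---|---|
| result $\mathrm{res}(v)$ | computed $v\ne\rho$ | $h_v$ | $p(v)$ |
| operand $\mathrm{in}(v,\ell)$ | $v\neq\rho$ and $\ell<h_v$ | $\ell$ | $p(v)$ |
| accumulator $\mathrm{acc}(v,\ell)$ | computed $v$ and $\ell<h_v$ | $\ell$ | $v$ |

The last two kinds are *staging buffers*. The *backing store* of a staging buffer is the buffer of the same kind and node at level $\ell+1$. If $\ell+1=h_v$, it is $\mathrm{res}(v)$ or the input or output array.

A *layout* consists of the heights and a total order on the buffers, in which each staging buffer follows its backing buffer, if it has one. The *host* of a buffer $\beta$ is found by walking from its owner toward the root, starting with the owner itself. It is the first node $a$ such that $a=\rho$ or $\mathrm{res}(a)$ precedes $\beta$.

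Let $\beta$ be a result or operand buffer for $v$, with host $a$. Let $J_\beta$ be the product of the boxes $J_w$ over the nodes $w$ strictly between $a$ and $v$. Composing the accesses from $a$ to $v$ gives an affine map $\Phi_\beta$. A set $T$ of terms of $a$ *depends on* the entries $\Phi_\beta(T\times J_\beta)$ of $v$. An accumulator for $v$ has host $v$, and for it we let $J_\beta$ be a point and $\Phi_\beta(x,y)=x$.

**Shapes.** A *shape* on $\mathbb R^m$ is a nondecreasing, right-continuous family $\sigma(\lambda)$, $\lambda\ge0$, of spaces of linear forms. It contains all forms for large $\lambda$. Think of $\sigma(\lambda)$ as the forms that vary by at most about $2^\lambda$ on a tile. Sums and inclusions of shapes are taken at each $\lambda$, so a larger shape describes a smaller tile. The log-volume of a shape is

$$\operatorname{vol}\sigma=\int_0^\infty\operatorname{codim}\sigma(\lambda)\,d\lambda .$$

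To turn $\sigma$ into a grid, choose a basis of forms adapted to its chain of subspaces. A basis form $\xi$ that first appears at $\lambda$ gets width $2^\lambda$. The *cells* are the parallelepipeds on which every $\lfloor \xi/\text{width}\rfloor$ is constant.

For a box $J$, let $\operatorname{box}(J)(\lambda)$ be spanned by the coordinates with at most $2^\lambda$ values. For an affine map $\Phi$ with linear part $\Phi_0$, let $(\Phi_*\sigma)(\lambda)=\{\xi:\xi\circ\Phi_0\in\sigma(\lambda)\}$.

A *tiled schedule* is a layout together with a shape $\sigma_\beta$, for each buffer $\beta$, on the terms of its host $a$. Define

$$\tau_\beta=(\Phi_\beta)_*\big(\sigma_\beta\oplus\operatorname{box}(J_\beta)\big),$$

where $\oplus$ between shapes is the direct sum. The *predecessor* $\beta^-$ and the *enclosing shape* $\sigma^-_\beta$ are defined as follows.

- If $a$ hosts an earlier buffer, $\beta^-$ is the last such buffer and $\sigma_\beta^-=\sigma_{\beta^-}$.
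- Otherwise, if $a\ne\rho$, then $\beta^-=\mathrm{res}(a)$ and $\sigma_\beta^-=\tau_{\beta^-}\oplus\operatorname{box}(J_a)$.
- Otherwise there is no predecessor, and $\sigma^-_\beta=\operatorname{box}(I\times J_\rho)$.

We require the *nesting condition* $\sigma_\beta\supseteq\sigma^-_\beta$.

> **Algorithm 1.** Call $\mathrm{Run}(\rho,I\times J_\rho,1)$.
>
> $\mathrm{Run}(a,T,i)$, where $T$ is a set of terms of $a$:
>
> 1. If $a$ hosts fewer than $i$ buffers, evaluate the terms in $T$, combine them into the level-1 accumulator or result buffer of $a$, and return.
> 2. Let $\beta$ be the $i$-th buffer hosted by $a$. For each nonempty intersection $T'$ of $T$ with a cell of $\sigma_\beta$:
>    - Allocate $\beta$ for the entries $E=\Phi_\beta(T'\times J_\beta)$.
>    - If $\beta=\mathrm{res}(v)$, fill it by calling $\mathrm{Run}(v,E\times J_v,1)$. Otherwise copy the existing words for $E$ from its backing store.
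>    - Call $\mathrm{Run}(a,T',i+1)$.
>    - If $\beta$ is an accumulator, write it back, replacing the old words.
>    - Release $\beta$.

FlashAttention's loop order arises when $\mathbf S$ has height 1 and the buffers are ordered $\mathrm{in}(\mathbf K,1)$, $\mathrm{in}(\mathbf V,1)$, $\mathrm{in}(\mathbf Q,1)$, $\mathrm{acc}(\mathbf O,1)$, $\mathrm{res}(\mathbf S)$.

**Nominal costs.** Put

$$b_\beta=\operatorname{vol}\tau_\beta,\qquad k_\beta=k_{\beta^-}+\operatorname{vol}\sigma_\beta^--\operatorname{vol}\sigma_\beta,$$

with $k_{\beta^-}=0$ if there is no predecessor. Then $2^{b_\beta}$ estimates the size of $\beta$, and $2^{k_\beta}$ estimates how often it is allocated. The nominal costs are:

- $\hat M_\ell$, the maximum of $2^{b_\beta}$ over buffers of level at most $\ell$;
- $\hat Q_\ell$, the maximum of $2^{k_\beta+b_\beta}$ over staging buffers of level $\ell$;
- $\hat F$, the maximum of $|I||J_\rho|$ and of $2^{k_\beta+b_\beta}|J_v|$ over all $\beta=\mathrm{res}(v)$.

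A *template* fixes the layout and the orientations of the cells. Its *instances* choose the logarithms of the widths subject to linear constraints, and all $k_\beta,b_\beta$ are linear in these parameters. Appendix B gives the formal definition and proves the following.

**Theorem 1.** *From the program and $L$, one can compute a finite list of templates with two properties.*

1. *Every tiled schedule has the same layout, and the same values of $\operatorname{vol}\sigma_\beta$, $k_\beta$ and $b_\beta$, as an instance of a listed template.*
2. *For every such instance, Algorithm 1 is an execution with $F=O(\hat F)$, $Q_\ell=O(\hat Q_\ell)$ and $M_\ell=O(\hat M_\ell)$ for all $\ell$.*

We call these instances *compiled schedules*.

### 3.2 Analysis: Optimality of Tiled Schedules

For $L=2$, a *kernel schedule* is a tiled schedule of the following simple form. Nodes of height 2 are *stored*, and nodes of height 1 are *fused*. The order lists the result buffers of stored nodes, then the staging buffers, then the result buffers of fused nodes. Staging buffers with the same host share one shape. So each tile of a stored node loads the stored entries it depends on, recomputes the fused ones on chip, and updates its own aggregates.

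**Theorem 2.** *Let $L=2$. For all sizes and every execution, some compiled kernel schedule has $\hat M_1\le CM_1$ and $\hat Q_1\le CQ_1$.*

Kernel schedules may spend much arithmetic and HBM space. Nested schedules control these as well.

**Theorem 3.** *Let $L\ge2$. For all sizes and every execution, some compiled schedule satisfies, simultaneously for all $\ell$,*

$$\hat F\le(\log n)^CF,\qquad \hat Q_\ell\le(\log n)^CQ_\ell,\qquad \hat M_\ell\le(\log n)^CM_\ell .$$

The proofs are in Appendix C. They have three steps.

First, we choose a random output entry and a random term at every node of the tree, and trace when the execution produced those terms.

Second, we give each buffer a window of time around the period during which its entry stays in memory. The lengths of the windows determine the layout. Given a window, the entry has low entropy because memory is small. The window and the entry together have low entropy because evaluations and transfers are few.

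Third, we turn entropy into geometry. Every random integer vector has a canonical shape whose log-volume is its entropy. The corresponding tile shrinks under conditioning, and each of its affine images has log-volume at most the entropy of the image of the vector. Nested windows therefore give nested tiles with small buffers.

For a fixed template, upper bounds on the nominal costs are linear constraints. The constants in the proofs are computable. Theorems 1–3 therefore give a compiler.

**Corollary 4.** *Given sizes and budgets for $F$, the $Q_\ell$ and the $M_\ell$, solving one linear program per template has one of two outcomes. It certifies that no execution meets the budgets, or it yields an execution that exceeds each by a factor of at most $(\log n)^{O(1)}$. If $L=2$ and only $M_1$ and $Q_1$ are budgeted, the factor is $O(1)$.*

In particular, let $Q^*(M)$ be the least number of HBM accesses with SRAM size $M$. Let $q(M)$ be the least $\hat Q_1$ among compiled schedules with $\hat M_1\le M$. Then

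$$Q^*(CM)\le C\,q(M),\qquad q(CM)\le C\,Q^*(M).$$

Moreover, $\log q$ is a computable piecewise linear function of $\log M$ and the $\log n_i$, with rational coefficients. If every access just lists distinct loop indices, rectangular tiles suffice in all our results (Appendix D).

### 3.3 Extension: Several GPUs and Masks

A *distributed execution* has $P$ processors, each with one unbounded local memory. Evaluations and combinations are local, and a transfer copies a word between two processors. Each input entry starts on one prescribed processor, and each output entry must end on one. A processor's *load* counts the words that it sends, receives, starts with or must end with.

**Proposition 5.** *Suppose a distributed execution has load at most $Q$ and at most $F$ evaluations on every processor. Then load $O(Q)$ and $O(F)$ evaluations per processor are achieved, for the same placement of inputs and outputs, by $O(1)$ fused kernels in which each processor handles $O(1)$ tiles.*

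A *mask* selects a nonempty set of active terms for each entry. A masked execution aggregates only those terms. Choose an output entry and a reduction index at every computed node, uniformly and independently. The *density* $s$ of the mask is the probability that all the resulting terms are active.

**Proposition 6.** *Theorems 2 and 3 and Proposition 5 remain true when the given execution is masked, with an extra factor $s^{-O(1)}$ in each bound.*

The resulting schedule is dense, and it applies the mask by letting inactive terms contribute a neutral element. Causal attention has $s\ge1/2$.

## 4 Applications

We work out one consequence of each optimality theorem.

### 4.1 Attention With Mixed Heads

Talking-heads attention [19] mixes scores across $h$ heads. With mixing before the softmax, the program is

$$\mathbf S[i,j,g]=\sum_{c<d}\mathbf Q[i,g,c]\,\mathbf K[j,g,c],\qquad \mathbf R[i,j,g]=\sum_{g'<h}\mathbf W[g,g']\,\mathbf S[i,j,g'],$$

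$$\mathbf O[i,g,c]=\bigoplus_{j<N}\big(\mathbf R[i,j,g],1,\mathbf V[j,g,c]\big).$$

**Proposition 7.** *Let $h\le d$ and $d^2\le M\le Nd$. With SRAM size $\Theta(M)$, the IO complexity of this program is $\Theta\big(N^2h\cdot\min(1,hd^2/M)\big)$.*

*Proof.* By Theorem 2, it suffices to bound kernel schedules. If $\mathbf S$ or $\mathbf R$ is stored, $N^2h$ entries are written. Otherwise, a tile with $u$ values of $i$ and $w$ values of $j$ loads $uhd$ entries of $\mathbf Q$ and $whd=O(M)$ entries of $\mathbf K$. It therefore costs $\Omega(uw\,h^2d^2/M)$. The products $uw$ sum to at least $N^2$, which proves the lower bound.

To achieve $O(N^2h)$, store both tensors. Tile $\mathbf S$ and $\mathbf O$ by $d\times d$ blocks of $(i,j)$ within one head. Tile $\mathbf R$ by $1\times h$ blocks of $(i,j)$ across all heads. To achieve $O(N^2h^2d^2/M)$, fuse both tensors and take $u=w=\lfloor M/(hd)\rfloor$. ∎

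For $h=1$ this is the large-cache bound of [2]. For $d^2\le M\le hd^2$, no schedule of this program improves on writing out the scores by more than a constant factor.

### 4.2 Fusing Three Dense Layers

Let $\mathbf A_t[i,k]=\sum_{j<N}f_t(\mathbf A_{t-1}[i,j],\mathbf W_t[j,k])$ for $t=1,2,3$, with all matrices $N\times N$. With SRAM size $M\le N^2$, two such layers need only $O(N^3/\sqrt M)$ accesses and no HBM scratch space: keep a $\sqrt M\times\sqrt M$ block of $\mathbf A_1$ on chip. Three layers behave differently.

**Proposition 8.** *Let $\max(M,N)\le B\le N\sqrt M$. With $M_1=O(M)$ and $M_2=O(B)$, computing $\mathbf A_3$ takes $N^4/B$ HBM accesses, up to polylogarithmic factors.*

*Proof.* For the upper bound, pass $u=\lfloor B/N\rfloor\le\sqrt M$ rows at a time through the three layers, using $u\times u\times u$ tiles. Each batch costs $O(N^2)$.

For the lower bound, Theorem 3 lets us assume a tiled schedule with $M_2\le B'=B(\log n)^{O(1)}$. Start from $\mathrm{in}(\mathbf W_1,1)$. While the current buffer has a host $a\ne\rho$, replace it by $\mathrm{res}(a)$. Let $\beta$ be the final buffer.

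Every term of $\mathbf A_3$ depends on all of $\mathbf W_1$. So if $\beta=\mathrm{in}(\mathbf W_1,1)$, then $B'\ge N^2$ and $Q_1\ge N^2\ge N^4/B'$.

Otherwise $\beta$ is $\mathrm{res}(\mathbf A_1)$ or $\mathrm{res}(\mathbf A_2)$, and it is allocated at least $N^2/B'$ times. Each allocation contains a whole row of $\mathbf A_1$ or an entry of $\mathbf A_2$, so filling it uses all of $\mathbf W_1$. The buffer for $\mathbf W_1$ is allocated only inside these fills. Hence each fill costs at least $N^2$ accesses. ∎

## 5 Limitations and Future Directions

Related work is discussed in Appendix A.

**Dependence on the program.** The unfolded tree can be exponentially large, and our constants and template list grow rapidly with it. The results describe a fixed layer or block as its tensors grow. We have not built a practical compiler.

**Logarithmic factors.** Theorem 3 loses its polylogarithmic factor in a single pigeonhole step. We do not know whether a constant factor is possible there.

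**Beyond scheduling.** The model excludes fast matrix multiplication, coding across words, and the discovery of identities such as online softmax. It also excludes recurrences of unbounded length and data-dependent indexing. Proposition 5 bounds neither local memory nor latency.

## Appendix A: Related Work

**Single loop nests.** Christ et al. [5] derive IO lower bounds from discrete Brascamp–Lieb inequalities. Demmel and Rusciano [6] attain them for large loop bounds, using parallelepipeds built from chains of subspaces, as our cells are. Arbitrary loop bounds are treated for convolutions in [7] and for accesses that select loop indices in [8]. For a single statement, Theorem 2 gives matching bounds for arbitrary loop bounds and any fixed affine accesses.

**Several statements.** The closest predecessors are [9, 10, 20]. In particular, [10] accounts for reuse and recomputation across statements and suggests tilings and fusions. These works give tight bounds for many kernels, often with explicit constants, which we do not provide. Our contribution is that matching schedules exist for every tensor program, including when arithmetic and scratch space are limited.

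**Schedule languages.** Algorithm 1 follows the idea, familiar from Halide [11], of computing and storing a producer at a chosen loop level of a consumer. Recent systems optimize over related spaces [12, 13]. Deeds et al. [21] compare classes of space-saving plans for sum-product queries and prove upper bounds. Theorem 3 compares one class of schedules with all executions of a fixed dense program.

**Techniques.** The division into phases is due to Hong and Kung [16], and its distributed analogue appears in [22]. The link between entropy and Brascamp–Lieb inequalities is standard [23]. The canonical shape of Lemma 9 is the Harder–Narasimhan filtration [24], or principal partition [25], of an entropy function. Its monotonicity is an instance of Topkis's argument [26]. Assigning an interval to the smallest dyadic block containing it is the device behind interval trees [27].

## Appendix B: Algorithm Details

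### B.1 Templates

A template consists of a layout, an integer $r$, a step $j(i)\in\{0,\dots,r\}$ for each size $n_i$, and a chain of spaces of forms

$$\sigma_\beta[0]\subseteq\dots\subseteq\sigma_\beta[r]=\{\text{all forms}\}$$

for each buffer. At step $j$, the space of a box is spanned by its coordinates with $j(i)\le j$. This defines $\tau_\beta[j]$ and $\sigma^-_\beta[j]$ as in Section 3.1, and we require $\sigma_\beta[j]\supseteq\sigma^-_\beta[j]$. We fix an adapted basis for every chain, using equal bases for equal chains.

An instance chooses $0=\lambda_0\le\dots\le\lambda_r$ with $\lambda_{j(i)}=\log n_i$. It sets $\sigma(\lambda)=\sigma[j]$ on $[\lambda_j,\lambda_{j+1})$, where $\lambda_{r+1}=\infty$. Every log-volume is then a linear function of the parameters:

$$\operatorname{vol}\sigma=\sum_{j<r}(\lambda_{j+1}-\lambda_j)\operatorname{codim}\sigma[j].\tag{1}$$

This also equals the sum of the logarithms of the widths.

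### B.2 Proof of Theorem 1

**The list.** Every tiled schedule is an instance of some template. Take the $\lambda_j$ to be $0$, the $\log n_i$, and the points where some $\sigma_\beta$ jumps. A shape on $\mathbb R^m$ jumps at most $m$ times, so $r=O(1)$.

The *signature* of a template records its layout, $r$, the steps $j(i)$, and the dimensions of all $\sigma_\beta[j]$ and $\tau_\beta[j]$. With $r$ bounded there are finitely many signatures. By (1), the signature and the parameters determine all log-volumes.

The existence of a template with a given signature is a first-order statement over the reals with integer coefficients, since it only imposes ranks and inclusions. Such statements are decidable, and a real algebraic witness can be computed when one exists [28]. List one template for each signature that occurs. This proves part 1. From now on, constants may depend on the listed templates.

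**Correctness.** Let $\beta$ be a result or operand buffer with host $a$, and let $w$ lie on the path from $a$ to its owner. Consider a call $\mathrm{Run}(w,T,i)$, where $i$ is past the position of $\beta$ if $w=a$. We claim that $\beta$ has been allocated and filled for all its entries on which $T$ depends.

For $w=a$ this is immediate. Otherwise $\mathrm{res}(w)$ follows $\beta$, by the definition of the host. So the host $w'$ of $\mathrm{res}(w)$ lies on the path from $a$ to $p(w)$. The current call descends from the fill of $\mathrm{res}(w)$ for a tile $T'$ of $w'$. That fill occurs past the position of $\beta$ if $w'=a$. Every entry on which $T$ depends is one on which $T'$ depends. The claim follows by induction down the path.

Taking $w$ to be the owner shows that operands are in level 1 when needed. An operand buffer is hosted on the path from the host of its backing buffer to their common owner, and it comes later in the order. So the claim also shows that its copies are possible. The accumulators of $v$ are all hosted by $v$, in order of decreasing level, so their entry sets are nested.

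Cells partition each set of terms. Hence a call $\mathrm{Run}(v,E\times J_v,1)$ aggregates each of its terms exactly once and leaves complete words. Algorithm 1 is therefore an execution.

**Costs.** Say that a set *fits* $\sigma$ if every $\xi\in\sigma[j]$ varies on it by $O(\|\xi\|2^{\lambda_j})$, for every $j$. A cell fits its shape, and $J$ fits $\operatorname{box}(J)$. Products fit direct sums. If $T$ fits $\sigma$, then $\Phi(T)$ fits $\Phi_*\sigma$.

Suppose $T$ fits $\sigma$ and $\sigma'\supseteq\sigma$. Each cell of $\sigma'$ fits $\sigma$, so the union of the cells that meet $T$ also fits $\sigma$. This union has Lebesgue measure $O(2^{\operatorname{vol}\sigma})$, while each cell has measure $\Theta(2^{\operatorname{vol}\sigma'})$. Thus $T$ meets $O(2^{\operatorname{vol}\sigma-\operatorname{vol}\sigma'})$ cells. Taking unit cubes as cells shows that $T$ has $O(2^{\operatorname{vol}\sigma})$ integer points.

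The loop for $\beta$ is entered once per allocation of $\beta^-$, or once in total if there is no predecessor. Its set $T$ fits $\sigma_\beta^-$. By induction, $\beta$ is allocated $O(2^{k_\beta})$ times. Its entry set fits $\tau_\beta$, so it has size $O(2^{b_\beta})$. At most one allocation of each buffer is live at a time. Summing over the $O(1)$ buffers proves part 2. ∎

## Appendix C: Proofs

All random variables have finite support, and $H$ denotes Shannon entropy. For $\delta\ge0$, let $\sigma^{+\delta}(\lambda)$ equal $\sigma(\lambda-\delta)$ if $\lambda\ge\delta$, and $\{0\}$ otherwise. This multiplies every width by $2^\delta$. On $\mathbb R^m$ we have

$$\sigma^{+\delta}\subseteq\sigma,\qquad \operatorname{vol}\sigma^{+\delta}=\operatorname{vol}\sigma+m\delta,\qquad (\Phi_*\sigma)^{+\delta}\subseteq\Phi_*(\sigma^{+\delta}).$$

### C.1 The Shape of a Random Vector

**Lemma 9.** *To every random integer vector $X$ and random variable $Z$ one can assign a shape $\Sigma(X\mid Z)$ with the following properties.*

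*(a) $\operatorname{vol}\Sigma(X\mid Z)=H(X\mid Z)$.*

*(b) If $Z$ is a function of $Z'$, then $\Sigma(X\mid Z)\subseteq\Sigma(X\mid Z')$.*

*(c) For every integer affine map $\Phi$, $\Sigma(\Phi X\mid Z)\subseteq\Phi_*\Sigma(X\mid Z)$.*

*(d) If $Y$ takes values in a box $J$ and $H(Y\mid X,Z)\ge\log|J|-\delta$, then*

$$\Sigma(X,Y\mid Z)^{+\delta}\subseteq\Sigma(X\mid Z)\oplus\operatorname{box}(J).$$

*Proof.* For a space $U$ of forms, write $X_U=(\xi(X))_{\xi\in U}$ and

$$g_\lambda(U)=H(X_U\mid Z)+\lambda\operatorname{codim}U .$$

The entropy term takes finitely many values, since $X$ has finite support. The variable $X_{U+U'}$ is equivalent to the pair $(X_U,X_{U'})$, and $X_{U\cap U'}$ is a function of each member of that pair. Submodularity of entropy therefore gives

$$g_\lambda(U+U')+g_\lambda(U\cap U')\le g_\lambda(U)+g_\lambda(U').$$

So the minimizers of $g_\lambda$ are closed under sums. Define $\Sigma(X\mid Z)(\lambda)$ to be the largest minimizer, and call it $V$.

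Call $U$ *$\lambda$-narrow* if $g_\lambda(U)\le g_\lambda(U')$ for all $U'\subseteq U$. Equivalently,

$$H(X_U\mid X_{U'},Z)\le\lambda(\dim U-\dim U')\quad\text{for all }U'\subseteq U.\tag{2}$$

The space $V$ is narrow. If $U$ is narrow, then

$$g_\lambda(U+V)\le g_\lambda(V)+g_\lambda(U)-g_\lambda(U\cap V)\le g_\lambda(V),$$

so $U\subseteq V$. Thus $V$ is the largest narrow space. Condition (2) persists as $\lambda$ grows, is closed in $\lambda$, and holds for every $U$ once $\lambda\ge H(X\mid Z)$. Hence $\Sigma(X\mid Z)$ is a shape.

(a) The function $\lambda\mapsto\min_Ug_\lambda(U)$ is a minimum of finitely many affine functions. It is $0$ at $\lambda=0$ and $H(X\mid Z)$ for large $\lambda$. Its derivative is $\operatorname{codim}V$ wherever the derivative exists. Integrating gives (a).

(b) Replacing $Z$ by $Z'$ cannot increase the left side of (2), so narrow spaces stay narrow.

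(c) Let $U$ be narrow for $\Phi X$, and let $\bar U=\{\xi\circ\Phi_0:\xi\in U\}$. Every subspace $\bar U'\subseteq\bar U$ has a preimage $U'\subseteq U$ of the same codimension. The variables $X_{\bar U}$ and $X_{\bar U'}$ are equivalent to $(\Phi X)_U$ and $(\Phi X)_{U'}$, respectively. So $\bar U$ is narrow for $X$.

(d) Let $U$ be $\lambda$-narrow for $(X,Y)$, and let $\bar U$ be the space of $X$-parts of its forms. We first show that $\bar U$ is $(\lambda+\delta)$-narrow for $X$.

Let $\bar U'\subset\bar U$ have codimension $\Delta\ge1$. Its preimage $U'\subset U$ also has codimension $\Delta$. The variable $(X,Y)_{U'}$ is a function of $(X_{\bar U'},Y)$. Given $Y$, the variables $(X,Y)_U$ and $X_{\bar U}$ are equivalent. Hence

$$\lambda\Delta\ge H(X_{\bar U}\mid X_{\bar U'},Y,Z)\ge H(X_{\bar U}\mid X_{\bar U'},Z)-I(X;Y\mid Z).$$

The hypothesis bounds the mutual information by $\delta\le\delta\Delta$. So $\bar U$ is $(\lambda+\delta)$-narrow.

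Next, suppose a form in $U$ involves a coordinate $Y_1$ whose range has $\nu$ values. Let $Y'$ denote the other coordinates of $Y$. The forms in $U$ that omit $Y_1$ have codimension one, so (2) gives

$$\lambda\ge H(Y_1\mid X,Y',Z)\ge\log\nu-\delta .$$

Thus $Y_1\in\operatorname{box}(J)(\lambda+\delta)$. Together, these two facts give $U\subseteq\big(\Sigma(X\mid Z)\oplus\operatorname{box}(J)\big)(\lambda+\delta)$. ∎

### C.2 From Windows to Tiles

Let $\Omega=I\times\prod_vJ_v$, the product running over computed nodes. A point $\omega\in\Omega$ specifies an output entry $x_\rho$ and a reduction index $y_v$ at each computed node. The accesses then determine an entry $x_v$ at every node, and a term $X_v=(x_v,y_v)$ at every computed node.

For a buffer $\beta$ of node $v$, write $x_\beta=x_v$. Let $\omega_a$ consist of $x_\rho$ and the indices $y_w$ on the path from $\rho$ to $a$, inclusive.

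Suppose $\omega$ is uniform on a set $G\subseteq\Omega$ with $|G|\ge2^{-\delta}|\Omega|$. For any block $Y$ of its coordinates, ranging over a box $J$, the chain rule gives

$$H(Y\mid\text{all other coordinates})\ge\log|J|-\delta.\tag{3}$$

**Lemma 10.** *Fix a layout and such a set $G$. Suppose each buffer $\beta$ in an initial segment of the order has a random variable $Z_\beta$ such that, on $G$:*

*(i) $Z_\beta$ is a function of $\omega_a$, where $a$ is the host of $\beta$;*

*(ii) $Z_{\beta^-}$ is a function of $Z_\beta$, where $Z_{\beta^-}$ is constant if there is no predecessor.*

*Then these buffers have shapes that satisfy the nesting condition and*

$$k_\beta\le H(Z_\beta),\qquad b_\beta\le H(x_\beta\mid Z_\beta)+O(\delta),\qquad\operatorname{vol}\sigma_\beta\le H(X_a\mid Z_\beta)+O(\delta).$$

*Moreover, $\sigma_\beta=\sigma_\beta^-$ whenever $Z_\beta=Z_{\beta^-}$.*

*Proof.* Put $\delta_a=(2\operatorname{depth}(a)+1)\delta$. For $\beta$ with host $a$, let

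$$\pi_\beta=\Sigma(X_a\mid Z_\beta)^{+\delta_a},\qquad\pi_\beta^-=\Sigma(X_a\mid Z_{\beta^-})^{+\delta_a}.$$

Proceeding along the order, define $\sigma_\beta=\sigma_\beta^-+\pi_\beta$. The nesting condition holds, and Lemma 9(a) gives the bound on $\operatorname{vol}\sigma_\beta$.

*Buffer sizes.* Let $Y$ be the block of coordinates of $\omega$ that ranges over $J_\beta$. It is disjoint from $\omega_a$, which determines both $X_a$ and $Z_\beta$. By (3) and Lemma 9(d),

$$\Sigma(X_a,Y\mid Z_\beta)^{+(\delta_a+\delta)}\subseteq\pi_\beta\oplus\operatorname{box}(J_\beta)\subseteq\sigma_\beta\oplus\operatorname{box}(J_\beta).$$

Since $x_\beta=\Phi_\beta(X_a,Y)$, Lemma 9(c) yields

$$\Sigma(x_\beta\mid Z_\beta)^{+(\delta_a+\delta)}\subseteq\tau_\beta.\tag{4}$$

Taking log-volumes bounds $b_\beta$.

*Enclosing shapes.* We show that $\pi_\beta^-\subseteq\sigma_\beta^-$ in each of the three cases that define $\sigma_\beta^-$.

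- If $\beta^-$ has the same host as $\beta$, then $\pi^-_\beta=\pi_{\beta^-}\subseteq\sigma_{\beta^-}$.
- Suppose $\beta^-=\mathrm{res}(a)$. Its host $a'$ is a proper ancestor of $a$, so $\delta_a\ge\delta_{a'}+2\delta$. Both $x_a$ and $Z_{\beta^-}$ are functions of coordinates other than $y_a$. By (3), Lemma 9(d), and (4) applied to $\beta^-$,
$$\pi_\beta^-\subseteq\Sigma(x_a\mid Z_{\beta^-})^{+(\delta_{a'}+\delta)}\oplus\operatorname{box}(J_a)\subseteq\tau_{\beta^-}\oplus\operatorname{box}(J_a).$$
- If there is no predecessor, apply (3) and Lemma 9(d) with $X$ empty and $Y=X_\rho$.

*Numbers of allocations.* By (ii) and Lemma 9(b), we also have $\pi_\beta^-\subseteq\pi_\beta$. So at every $\lambda$,

$$\dim\sigma_\beta-\dim\sigma_\beta^-=\dim\pi_\beta-\dim(\pi_\beta\cap\sigma_\beta^-)\le\dim\pi_\beta-\dim\pi^-_\beta .$$

Integrate over $\lambda$ and use Lemma 9(a). The shifts by $\delta_a$ cancel, leaving

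$$k_\beta-k_{\beta^-}\le H(X_a\mid Z_{\beta^-})-H(X_a\mid Z_\beta)\le H(Z_\beta)-H(Z_{\beta^-}).$$

Summing along predecessors gives $k_\beta\le H(Z_\beta)$. Finally, if $Z_\beta=Z_{\beta^-}$, then $\pi_\beta=\pi_\beta^-\subseteq\sigma^-_\beta$. ∎

### C.3 Tracing an Execution

Number the moves of the execution. The state at time $t$ is the state just after move $t$. Fix one final complete word in level $L$ for each output entry.

Let $\omega\in\Omega$. Trace the term $X_\rho$ backward from the final word for $x_\rho$, through transfers and combinations. Combinations merge disjoint sets, so this leads to a unique evaluation, at a time $t_\rho$. That evaluation used a complete word for $x_v$ at each child $v$. If $v$ is computed, trace $X_v$ back from that word to an evaluation at time $t_v$, and continue down the tree. Note that $t_v$ is a function of $\omega_v$, and that $t_v$ determines $X_v$.

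The *route* of $v$ is the chain of words traced in this way. It starts with the evaluation at $t_v$, or with the initial word if $v$ is an input. It ends with the word used at $t_{p(v)}$, or with the final word if $v=\rho$. Each word of a route is still present when the next one is created.

By Theorem 1, it suffices below to construct a tiled schedule with the stated nominal costs. Its compiled counterpart has the same signature, so equalities $\sigma_\beta=\sigma_\beta^-$ are preserved as well.

### C.4 Proof of Theorem 2

Cut the execution into $K=\lceil Q_1/M_1\rceil$ consecutive phases, each with at most $M_1$ transfers. A phase *exchanges* an entry if a word for that entry is transferred during the phase, or is in SRAM at a boundary with another phase. Let $D$ be the largest number of entries that a phase exchanges. Then $D\le3M_1$. Also $KD\le6Q_1$, because $D\le Q_1$ if $K=1$, and $K\le2Q_1/M_1$ otherwise.

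For a given $\omega$, call a computed node $v\neq\rho$ fused if $t_v$ and $t_{p(v)}$ lie in the same phase. Call all other nodes stored. Let $G$ be the set of $\omega$ with the most common pattern of fused nodes, so that $\delta=O(1)$. Take the kernel layout for this pattern, listing the result buffers within each group from the root down.

For result buffers of stored nodes, let $Z_\beta$ be constant. For a staging buffer with owner $o$, let $Z_\beta$ be the phase of $t_o$. Its host $a$ is the nearest stored node at or above $o$. The nodes below $a$ on the path to $o$ are fused, so $Z_\beta$ is also the phase of $t_a$. Conditions (i) and (ii) of Lemma 10 follow. Staging buffers with the same host have the same $Z_\beta$, so they receive the same shape.

Let $\beta$ be a staging buffer of the stored node $v$. The route of $v$ begins or ends in phase $Z_\beta$. Its other end lies in another phase or in HBM. So phase $Z_\beta$ exchanges $x_\beta$, and Lemma 10 gives

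$$b_\beta\le\log D+O(1),\qquad k_\beta+b_\beta\le\log(KD)+O(1).$$

It remains to treat $\beta=\mathrm{res}(v)$ for fused $v$. Give it the shape that contains all forms already at $\lambda=0$. Its host is $p(v)$, so $J_\beta$ is a point and $b_\beta=0$. Hence $\hat M_1=O(M_1)$ and $\hat Q_1=O(Q_1)$. ∎

### C.5 Proof of Theorem 3

**Stays.** An *$\ell$-stay* of an entry is a maximal interval of time throughout which levels $1,\dots,\ell$ contain a word for that entry. We regard the entry as part of the stay.

For a given $\omega$, let $h_v$ be the highest level on the route of $v$. It equals $L$ for the root and the inputs. These heights define a set of buffers. For a buffer $\beta$ with level $\ell$ and owner $o$, let $S_\beta$ be the $\ell$-stay of $x_\beta$ that contains $t_o$. We use three facts.

1. *The stay of $\mathrm{res}(v)$ contains both $t_v$ and $t_{p(v)}$.* This holds because the route of $v$ never exceeds level $h_v$.
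2. *The stay of a staging buffer of level $\ell$ contains a transfer of its entry between levels $\ell$ and $\ell+1$.* For an accumulator, take the first such transfer on the route. For an operand buffer, take the last.
3. *The stay of a staging buffer lies within the stay of its backing buffer, if it has one.* Both belong to the same entry and contain $t_o$, by fact 1 when an accumulator is backed by $\mathrm{res}(v)$. The backing buffer has the higher level.

**Windows.** There are $O(|\Omega|)=n^{O(1)}$ times of the form $t_v(\omega)$. Call them *marked*, and place them in order on the leftmost leaves of a complete binary tree of depth $O(\log n)$. A *block* is the set of leaves below a vertex of this tree. Let the window $Z_\beta$ be the smallest block that contains all marked times in $S_\beta$, and let $d_\beta$ be its depth.

The heights and depths take $(\log n)^{O(1)}$ joint values. Let $G$ be the set of $\omega$ with the most common value, so that $\delta=O(\log\log n)$. Order the buffers by increasing $d_\beta$, breaking ties by decreasing level and then arbitrarily. By fact 3, this is a layout.

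**Conditions of Lemma 10.** Let $\beta$ have owner $o$ and host $a$. For every $w\ne a$ on the path from $a$ to $o$, the buffer $\mathrm{res}(w)$ follows $\beta$, so $d_{\mathrm{res}(w)}\ge d_\beta$. By fact 1, the times $t_w$ and $t_{p(w)}$ lie in the same block of depth $d_\beta$.

Following the path, we find that $Z_\beta$ is the block of depth $d_\beta$ containing $t_a$. This proves (i).

The window $Z_{\beta^-}$ also contains $t_a$. If $\beta^-$ has host $a$, this is what we have just shown, and if $\beta^-=\mathrm{res}(a)$, it is fact 1. Since $d_{\beta^-}\le d_\beta$, condition (ii) follows.

Apply Lemma 10 to all buffers. It remains to bound the three costs.

**Memory.** A stay whose window is a single leaf contains that leaf. Any other stay meets both halves of its window, so it contains the last leaf of the left half. Thus all stays with a given window contain one common time.

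If $\beta$ has level $\ell$, then all values of $x_\beta$ compatible with a given $Z_\beta$ have words in levels $1,\dots,\ell$ at that time. These words count toward $M_\ell$, because buffers of level $L$ belong to intermediate tensors. Hence $H(x_\beta\mid Z_\beta)\le\log M_\ell$, and

$$b_\beta\le\log M_\ell+O(\delta).$$

Since $M_1\le\dots\le M_L$, this bounds every $\hat M_\ell$.

**Traffic.** The stay $S_\beta$ determines both $Z_\beta$ and $x_\beta$. So for every buffer,

$$k_\beta+b_\beta\le H(Z_\beta,x_\beta)+O(\delta)\le H(S_\beta)+O(\delta).\tag{5}$$

A transfer lies in at most one $\ell$-stay of its entry. By fact 2, the stay of a staging buffer of level $\ell$ therefore takes at most $Q_\ell$ values. Hence $k_\beta+b_\beta\le\log Q_\ell+O(\delta)$.

**Arithmetic.** Let $\beta=\mathrm{res}(v)$. On $G$, the stay $S_\beta$ is a function of $\omega_{p(v)}$, which does not include $y_v$. On the other hand, $t_v$ determines $X_v$, and by fact 1 it then determines $S_\beta$. Using (3),

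$$H(S_\beta)+\log|J_v|-\delta\le H(S_\beta,y_v)\le H(t_v)\le\log F.$$

With (5), this gives $k_\beta+b_\beta+\log|J_v|\le\log F+O(\delta)$. At the root, (3) gives $\log(|I||J_\rho|)-\delta\le H(X_\rho)\le\log F$.

Every nominal cost is thus at most $2^{O(\delta)}=(\log n)^{O(1)}$ times the corresponding cost of the execution. ∎

## Appendix D: Extension Details

**Proof of Proposition 5.** Repeat Section C.4 with processors in place of phases. A node is fused if $t_v$ and $t_{p(v)}$ occur on the same processor. For a staging buffer, processor $Z_\beta$ sends, receives, starts with or must end with a word for $x_\beta$. Lemma 10 therefore gives

$$2^{k_\beta}\le P,\qquad 2^{b_\beta}=O(Q),\qquad2^{\operatorname{vol}\sigma_\beta}=O(F).$$

This time we also include $\beta=\mathrm{res}(v)$ for fused $v$ in Lemma 10, with $Z_\beta$ the processor of $t_{p(v)}$. Its predecessor is a staging buffer or a fused result buffer with the same variable. So $\sigma_\beta=\sigma_\beta^-$, and $\beta$ is allocated $O(1)$ times per tile of its kernel. Processor $Z_\beta$ evaluates $X_v$, so (3) gives

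$$H(x_v\mid Z_\beta)+\log|J_v|-\delta\le H(X_v\mid Z_\beta)\le\log F.$$

Thus $2^{b_\beta}|J_v|=O(F)$.

Pass to the compiled schedule. Result buffers of stored nodes have $k_\beta=0$, so there are $O(1)$ kernel calls. They have $O(P)$ tiles in total. Each tile reads $O(Q)$ entries, makes $O(F)$ evaluations and produces $O(Q)$ partial aggregates.

Give $O(1)$ tiles to each processor, starting their accumulators empty. Combine the partial aggregates of each entry by passing a running total along the processors that hold one. Pass each complete entry along the processors that need it, including its prescribed destination if it is an output. A processor sends and receives $O(1)$ words for each entry that it starts with, produces or needs. Its load is therefore $O(Q)$. ∎

**Proof of Proposition 6.** The tracing of Section C.3 is defined on the $s|\Omega|$ points whose terms are all active. Choose $G$ within this set. This increases $\delta$ by $\log(1/s)$ and changes nothing else. All losses in the proofs have the form $2^{O(\delta)}$. ∎

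**Rectangular tiles.** Suppose every access lists distinct loop indices. In Lemma 9, allow only spaces spanned by coordinates, and only maps that select distinct coordinates. These spaces are closed under all the sums, intersections, images and preimages used in Lemmas 9 and 10, so both proofs apply unchanged. All resulting cells are boxes. There are finitely many such templates, and we may add them all to the list.
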